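\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Qc}{Q_{\mathrm{con}}}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{The Price of Consistency in Partial Trace Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial trace sampling gives every span its own sampling rate and couples the sampling decisions by comparing all rates with one random number. We ask how much accuracy could be gained by coupling them in any other way. We consider all schemes with the same rates under which every monotonic quantity has a nonnegative estimator that uses only the sampled spans and is unbiased for every set of spans. For monotonic quantities on traces with at most $n$ spans, the largest factor by which such a scheme can reduce the second moment is $(4+o(1))\ln n$. The constant becomes $(1+\sqrt\alpha)^2$ if the rates are powers of $\alpha$, and $1$ if they are equal. A simple decentralized scheme with a leave-one-out estimator attains these bounds asymptotically. For equal rates of at most $1/n$, no scheme has an asymptotically better guarantee than the usual coupling. The possible gain is at most $2$ for span counts and at most $4$ for counts of span patterns.
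\end{abstract}

\section{Introduction}
A distributed trace records the operations, called spans, that a single request causes in a distributed system \cite{Dapper}. Since keeping all spans is expensive, they are usually sampled. In the partial trace sampling approach of Ertl \cite{Ertl}, each span $s$ has its own rate $r(s)$ and is kept if $R<r(s)$, where $R$ is a uniform random number common to the whole trace. This rule is called consistent sampling. Ertl gave an unbiased estimator for arbitrary quantities that does not need to know whether the sampled trace is complete. For nonnegative quantities that can only grow when spans are added, its estimates are never negative.

The rates determine the expected amount of data that each service sends. They leave the dependence between the sampling decisions open. Consistent sampling chooses the strongest possible dependence, which maximizes the chance of seeing a complete trace. For an estimator that also uses fragments, it is much less clear that this is a good choice. If $n$ spans have the same small rate, independent decisions would produce fragments of about $n$ times as many traces at the same cost. How much does the consistent rule lose, compared with the best coupling that supports the same kind of estimation?

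\subsection{Overview}
After reviewing what is known about consistent and independent sampling, we introduce the class of \emph{positive} schemes. These are the schemes under which all monotonic quantities can be estimated from the sampled spans without bias and without negative values. A positive scheme may inspect the entire trace before deciding, and it may be designed for the very trace and quantity on which it is compared.

Our main result is that such a scheme improves the second moment of Ertl's estimator for a monotonic quantity by a factor of at most $4H_n$. Here $n$ is the number of spans and $H_n=\sum_{i=1}^n 1/i$. We determine how the constant depends on the spacing of the rates, and we construct a scheme, called harmonic sampling, that attains it asymptotically. If the quantity is a sum of monotonic terms that each involve at most $k$ spans, the factor is at most $(4+o(1))\ln k$, however large the trace is. For small equal rates we show that every scheme loses a factor of $(1-o(1))\ln n$ on some quantity, which matches the guarantee for consistent sampling.

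We then obtain constant factors for counting queries. Finally, we allow the weights of the estimator to depend on side information, such as random seeds or the number of discarded spans.

\subsection{Consistent Sampling}
Sampling with a common random number is known in survey statistics and data summarization as coordinated sampling \cite{Brewer,CKS}. Cohen and Kaplan \cite{CK13} characterized the functions that have nonnegative unbiased estimators from coordinated samples. They also proposed to judge an estimator by the ratio of its second moment to the smallest one achievable on the same data. Cohen \cite{Cohen14} showed that her L$^*$ estimator has ratio at most $4$, and that $4$ is tight for this estimator. For monotonic quantities, Ertl's estimator coincides with L$^*$. Other estimators achieve the ratio $27/8$ \cite{Cohen14b}.

These results are the closest to ours, and we use the same measure of accuracy. They compare estimators while the coordinated scheme is held fixed, and so they do not limit what a different scheme could achieve.

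\subsection{Independent Sampling}
Independent decisions are excellent for counting spans. With $n$ spans of rate $r$, the usual estimate of their number has variance $n(1/r-1)$, against $n^2(1/r-1)$ under consistent sampling. For a recent analysis of general sampling designs for such totals, see \cite{AL}.

Counting traces is a different matter. Cohen and Kaplan \cite{CK11} showed that, with independent sampling at small rates and unknown seeds, even the logical OR of two bits has no nonnegative unbiased estimator. For tracing, this means that some observed traces must contribute a negative amount to the estimated number of traces.

\subsection{Positive Sampling}
The negative result of \cite{CK11} excludes one coupling. We show that nonnegativity constrains every coupling strongly enough that consistent sampling is within a logarithmic factor of all that remain. We are not aware of an earlier comparison over this class.

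Several ingredients are classical. The dependence used in harmonic sampling is the Clayton copula \cite{Clayton}. We generate it, and a generalization, from exponential shocks and a common random factor as in the work of Marshall and Olkin \cite{MO67,MO88}. The sum of leave-one-out differences in our estimator is the operator that defines the weighted potential of Hart and Mas-Colell \cite{HM}. An estimator of similar form, for functions of a single count, is known for sample-and-hold \cite[Section~3.7]{Cohen15}. The step that combines different rates is a form of Hardy's inequality \cite{HLP}, which also accounts for the factor $4$ in \cite{Cohen14}.

\section{Methodology}
Let $U$ be a finite universe of spans with rates $r:U\to(0,1]$. The rate is regarded as part of the span record. A trace is a set $X\subseteq U$. A \emph{scheme} specifies for every trace $X$ the distribution of a sample $Y\subseteq X$ such that
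\begin{equation}\label{eq:scheme}
\Pr\nolimits_X(s\in Y)=r(s)\quad\text{for all }s\in X,
\qquad
\Pr\nolimits_X(Y=X)>0.
\end{equation}
The distributions for different traces need not be related. In particular, tail-based samplers that buffer the whole trace are included. We call a scheme \emph{local} if $Y=X\cap Z$ for a random set $Z\subseteq U$ whose distribution does not depend on $X$. Consistent and independent sampling are local.

A \emph{quantity} is a function $q:2^U\to\mathbb R$ with $q(\emptyset)=0$. An estimator $Q:2^U\to\mathbb R$ is unbiased if
\begin{equation}\label{eq:unbiased}
\E_X\, Q(Y)=q(X)\qquad\text{for all }X\subseteq U.
\end{equation}
Requiring this for all sets $X$ expresses that the estimator cannot recognize a sample as incomplete. Ertl's estimator has this property. Our bounds do not cover estimators that are unbiased only on a restricted family of traces, such as the prefixes of one known call path.

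By Lemma~\ref{lem:unique}, each quantity has exactly one unbiased estimator under a given scheme, and the second condition in \eqref{eq:scheme} is necessary for all quantities to have one. Thus the accuracy is determined by the scheme alone. All lemmas and theorems are stated and proved in the appendix.

\subsection{Quantity Function}
We call $q$ \emph{monotonic} if $S\subseteq T$ implies $q(S)\le q(T)$. A scheme is \emph{positive} if the unbiased estimator of every monotonic quantity is nonnegative. Some kinds of monotonic quantities are of particular interest:
\begin{itemize}
\item A \emph{span count} is $q(T)=\sum_{s\in T}a_s$ with weights $a_s\ge0$.
\item A \emph{filter} is $q(T)=\ind[T\cap A\ne\emptyset]$ for some $A\subseteq U$. Summed over traces, it counts those that contain a matching span.
\item A \emph{pattern count} is $q(T)=\sum_{S\neq\emptyset} a_S\ind[S\subseteq T]$ with $a_S\ge0$. An example is the number of call paths from one service to another. Pattern counts are \emph{supermodular}, meaning that $q(T\cup\{s\})-q(T)$ is nondecreasing in $T\subseteq U\setminus\{s\}$.
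\item A quantity has \emph{order $k$} if it is a finite sum of monotonic quantities $q_i$ with $q_i(T)=q_i(T\cap K_i)$ and $|K_i|\le k$. The sets $K_i$ may overlap arbitrarily. If every span has fewer than $k$ possible children, the number of spans with at least one failed child has order $k$.
\end{itemize}

\subsection{Comparison Problem}
Fix a nonempty trace $X$ with $n$ spans and distinct rates $u_1<\dots<u_m$. Put $u_0:=0$ and $1/u_{m+1}:=0$, and define
\[
B_j:=\{s\in X:r(s)\le u_j\},\qquad h_j:=q(X)-q(X\setminus B_j).
\]
We write $\Qc$ for Ertl's estimate of $q(X)$ under consistent sampling. The first two lemmas of \cite{Ertl} show that it is unbiased and give its variance. After adding $q(X)^2$, the variance formula reads
\begin{equation}\label{eq:ertl}
\E_X\Qc^2=\sum_{j=1}^m h_j^2\Bigl(\frac1{u_j}-\frac1{u_{j+1}}\Bigr).
\end{equation}
We want to know how much smaller $\E_XQ^2$ can be, where $Q=Q(Y)$ is the estimate of the same quantity under another positive scheme with the same rates.

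The answer depends on the spacing of the rates. Throughout, $\alpha\in[0,1]$ is any number with
\begin{equation}\label{eq:alpha}
u_{j-1}\le\alpha u_j\quad(1\le j\le m),\qquad\text{and}\qquad c_\alpha:=(1+\sqrt\alpha)^2 .
\end{equation}
The choice $\alpha=1$ is always valid and gives $c_1=4$. If the rates are powers of $\frac12$, as recommended in \cite{Ertl}, we can use $c_{1/2}\approx2.91$. If all rates are equal, we can use $c_0=1$.

\subsection{Comparison by Example}
Take two spans $s,t$ with the same rate $r<\frac12$, and let $p$ be the probability that both are sampled from the trace $\{s,t\}$. Let $q$ be $1$ on single spans and $x$ on the pair. Unbiasedness on traces with one span forces $Q(\{s\})=Q(\{t\})=1/r$. Unbiasedness on the pair then gives
\[
Q(\{s,t\})=\frac2r-\frac{2-x}{p}.
\]
For $x=1$, which counts traces, this is nonnegative exactly if $p\ge r/2$. Three choices of $p$ illustrate the situation:
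\begin{enumerate}
\item $p=r^2$ is independent sampling. It is not positive, as observed in \cite{CK11}.
\item $p=r$ is consistent sampling. The second moment is $x^2/r$.
\item $p=r/2$ is the weakest dependence that positivity allows. For $x=\frac32$, the estimate is $1/r$ on every nonempty sample. Its second moment is $3/(2r)$, against $9/(4r)$ under consistent sampling.
\end{enumerate}
Hence positivity leaves some freedom. Here it is worth a factor of $\frac32=H_2$.

\subsection{Upper Bound}
The central fact is that a positive scheme cannot spread its sampled spans over many traces. If all spans of $B\subseteq X$ have rates at most $z$, then by Lemma~\ref{lem:tail}
\begin{equation}\label{eq:hit}
\Pr\nolimits_X(Y\cap B\ne\emptyset)\le zH_{|B|}.
\end{equation}
Without positivity, this probability can be close to $z|B|$. To see the reason in the case $B=X$, fix a nonempty sample $y$. The function $T\mapsto H_{|T|}-|T|/|y|$ is monotonic on the subsets of $y$. Therefore the estimate of $H_{|X|}$ from $y$ is at least the estimate of $|X|$ divided by $|y|$, which is at least $1/z$. Since its mean is $H_{|X|}$, nonempty samples must be rare.

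On the other hand, a nonnegative estimator must collect at least $h_j$ of its mean on samples that meet $B_j$. Combining these constraints over all $j$ gives Theorem~\ref{thm:upper}: for every positive scheme, every monotonic quantity and every trace with $n$ spans,
\begin{equation}\label{eq:main}
\E_X\Qc^2\le c_\alpha H_n\,\E_XQ^2 .
\end{equation}
For quantities of order $k$, the same theorem gives a bound that does not depend on $n$,
\begin{equation}\label{eq:order}
\E_X\Qc^2\le c_\alpha\bigl(\ln k+\ln\ln k+O(1)\bigr)\,\E_XQ^2\qquad(k\ge3).
\end{equation}
For local schemes, \eqref{eq:main} needs less than positivity. By Lemma~\ref{lem:local}, it is enough that the estimators of the filters and of $q$ itself are nonnegative.

These are bounds on second moments. At small rates they carry over to variances: the Cauchy--Schwarz inequality and \eqref{eq:hit} give $q(X)^2\le u_mH_n\E_XQ^2$, so that $\Var_X Q\ge(1-u_mH_n)\E_XQ^2$.

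\subsection{New Sampling Approach}
\emph{Harmonic sampling} also propagates one uniform random number $R\in[0,1)$ through the trace. Given $R$, each span is kept independently with probability
\begin{equation}\label{eq:harmonic}
(1-R)^{\lambda_s},\qquad\lambda_s:=\frac1{r(s)}-1 .
\end{equation}
Integration over $R$ shows that a set $S\subseteq X$ is kept entirely with probability $1/(1+\sum_{s\in S}\lambda_s)$. In particular, every span has its prescribed rate. By Lemma~\ref{lem:shock}, the unbiased estimator of an arbitrary quantity is
\begin{equation}\label{eq:loo}
Q(Y)=q(Y)+\sum_{s\in Y}\lambda_s\bigl(q(Y)-q(Y\setminus\{s\})\bigr).
\end{equation}
All terms are nonnegative if $q$ is monotonic, so the scheme is positive. The lemma covers a larger family of schemes, in which groups of spans are dropped together. Harmonic sampling uses single spans as groups, and consistent sampling uses nested groups.

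According to Theorem~\ref{thm:sharp}, harmonic sampling attains \eqref{eq:main} asymptotically. The supremum of $\E_X\Qc^2/\E_XQ^2$ over positive schemes, monotonic quantities with $q(X)>0$, traces with at most $n$ spans, and rates of the indicated kind is therefore
\begin{equation}\label{eq:summary}
\begin{cases}
H_n&\text{for equal rates,}\\
\bigl((1+\sqrt\alpha)^2+o(1)\bigr)\ln n&\text{for powers of a fixed }\alpha\in(0,1),\\
(4+o(1))\ln n&\text{for arbitrary rates.}
\end{cases}
\end{equation}
The extremal examples use small rates. Every monotonic quantity on a universe of at most $k$ spans has order $k$, so the leading term of \eqref{eq:order} is also sharp.

\subsection{Optimality for Equal Rates}
A tracing system must choose its scheme before the queries are known. One might hope for a compromise between consistent and harmonic sampling that is within a constant factor of every positive scheme on every monotonic quantity.

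Theorem~\ref{thm:minimax} rules this out. On a universe of $n$ spans with a common rate $r\le1/n$, every scheme is beaten by a factor of $(1-o(1))\ln n$, on some monotonic quantity, by some local positive scheme. The quantity depends on a hidden partition of the spans into blocks, and the competitor applies harmonic sampling to the blocks. By \eqref{eq:main}, consistent sampling never loses more than $H_n$ in this setting. Its worst-case guarantee is thus asymptotically the best possible, including the constant.

\subsection{Estimating Counts}
For span counts and every positive scheme, Lemma~\ref{lem:count} gives
\[
\E_X\Qc^2\le2\,\E_XQ^2 .
\]
Harmonic sampling approaches the factor $2$ on large traces with small equal rates. Thus, of the factor $n$ that independent sampling gains for span counts, a factor of $2$ is compatible with positivity and no more.

For pattern counts, and more generally for monotonic supermodular quantities, Theorem~\ref{thm:super} gives
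\begin{equation}\label{eq:super}
\E_X\Qc^2\le4\,\E_XQ^2
\end{equation}
for every positive scheme, whatever the sizes of the patterns.

\subsection{Side Information}\label{sec:side}
A backend may know more than the set $Y$. It may see the random numbers, a completeness flag, or the number of discarded spans. To cover all such cases, we define a \emph{positive procedure} as follows. For each trace $X$, it produces a random sample $Y\subseteq X$ with the prescribed rates, together with integrable random weights $w_T$ that do not depend on the quantity. The estimate
\begin{equation}\label{eq:procedure}
Q=\sum_{\emptyset\ne T\subseteq Y}w_T\,q(T)
\end{equation}
must have mean $q(X)$ for every quantity and must be nonnegative for every monotonic quantity. The weights may depend on anything else, even on $X$. By Lemma~\ref{lem:unique}, every positive scheme is a positive procedure.

Using the same weights for all quantities ensures that the estimate of a sum is the sum of the estimates. Without some such condition, one could toss a recorded coin between independent and consistent sampling and answer each query from whichever half suits it.

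The bound \eqref{eq:super} holds for all positive procedures, and for them the constant $4$ is sharp. For monotonic supermodular quantities, the guarantee that \cite{Cohen14} proves within coordinated sampling therefore holds, with no loss, against positive procedures with any coupling.

For general monotonic quantities, a procedure that knows the size of the trace can gain a factor of $n/2$ on a particular trace. It cannot do so uniformly over the subtraces, unless the rates are very far apart. Let
\[
G_n:=\sum_{j=1}^n\Bigl(1-\sqrt{1-1/j}\Bigr)=\tfrac12\ln n+O(1).
\]
Theorem~\ref{thm:side} shows that every positive procedure and every monotonic quantity satisfy
\begin{equation}\label{eq:side}
\max_{T\subseteq X}\E_T\Qc^2\le G_n^2\Bigl(1+\ln\frac{u_m}{u_1}\Bigr)\max_{T\subseteq X}\E_TQ^2 .
\end{equation}
For a common rate $r\le1/n$, the factor $G_n^2$ is attained exactly.

\subsection{Practical Considerations}
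Algorithm~\ref{alg:harmonic} describes harmonic sampling. Each decision needs only the shared number, the span's own rate, and a private random number. Estimation takes $|Y|+1$ evaluations of $q$. If the reciprocal rates are integers, integer quantities receive integer estimates, as they do under consistent sampling.

\begin{algorithm}[ht]
\caption{Harmonic sampling and estimation.}\label{alg:harmonic}
\begin{algorithmic}
\Function{IsSampled}{$s,R$}\Comment{$R$ is shared by the trace}
\State draw a fresh uniform random number $R_s\in[0,1)$
\State \Return $R_s<(1-R)^{1/r(s)-1}$
\EndFunction
\Function{Estimate}{$Y,q$}\Comment{$R$ is not needed}
\State $v\gets q(Y)$;\quad $Q\gets v$
\ForAll{$s\in Y$}
\State $Q\gets Q+(1/r(s)-1)\,(v-q(Y\setminus\{s\}))$
\EndFor
\State \Return $Q$
\EndFunction
\end{algorithmic}
\end{algorithm}

The gain has a cost. At a small common rate $r$, a given pattern of $k$ spans is kept with probability about $r/k$ instead of $r$. Harmonic sampling is therefore attractive when span counts dominate the workload and complete traces matter little. When the queries are unknown, our bounds support consistent sampling as the default.

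\section{Conclusion}
We have compared consistent trace sampling with all schemes that have the same rates and allow nonnegative unbiased estimation of all monotonic quantities from the sampled spans. The largest possible gain in second moment is logarithmic in the trace size. We have determined its leading constant and given a decentralized scheme that attains it. For span counts and pattern counts the gain is bounded by a constant.

For small equal rates, no scheme has an asymptotically better worst-case guarantee than consistent sampling. For unequal rates we have not determined whether another positive scheme could improve on the constant $c_\alpha$ in its own guarantee. We also do not know whether the dependence on $u_m/u_1$ in \eqref{eq:side} is optimal.

\begin{thebibliography}{99}
\bibitem{AL} P.~M. Aronow and P.~Lopatto. Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572, 2026.
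\bibitem{Brewer} K.~R.~W. Brewer, L.~J. Early, and S.~F. Joyce. Selecting several samples from a single population. \emph{Australian Journal of Statistics} 14:231--239, 1972.
\bibitem{Clayton} D.~G. Clayton. A model for association in bivariate life tables and its application in epidemiological studies of familial tendency in chronic disease incidence. \emph{Biometrika} 65:141--151, 1978.
\bibitem{Cohen14} E.~Cohen. Estimation for monotone sampling: Competitiveness and customization. In \emph{PODC}, 2014. arXiv:1212.0243.
\bibitem{Cohen14b} E.~Cohen. Variance competitiveness for monotone estimation: Tightening the bounds. arXiv:1406.6490, 2014.
\bibitem{Cohen15} E.~Cohen. Stream sampling for frequency cap statistics. In \emph{KDD}, 2015. arXiv:1502.05955.
\bibitem{CK11} E.~Cohen and H.~Kaplan. Get the most out of your sample: Optimal unbiased estimators using partial information. In \emph{PODS}, 2011. arXiv:1109.1325.
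\bibitem{CK13} E.~Cohen and H.~Kaplan. What you can do with coordinated samples. In \emph{RANDOM}, 2013. arXiv:1206.5637.
\bibitem{CKS} E.~Cohen, H.~Kaplan, and S.~Sen. Coordinated weighted sampling for estimating aggregates over multiple weight assignments. \emph{Proceedings of the VLDB Endowment} 2, 2009. arXiv:0906.4560.
\bibitem{Ertl} O.~Ertl. Estimation from partially sampled distributed traces. arXiv:2107.07703, 2021.
\bibitem{HLP} G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya. \emph{Inequalities}. Cambridge University Press, 1934.
\bibitem{HM} S.~Hart and A.~Mas-Colell. Potential, value, and consistency. \emph{Econometrica} 57:589--614, 1989.
\bibitem{MO67} A.~W. Marshall and I.~Olkin. A multivariate exponential distribution. \emph{Journal of the American Statistical Association} 62:30--44, 1967.
\bibitem{MO88} A.~W. Marshall and I.~Olkin. Families of multivariate distributions. \emph{Journal of the American Statistical Association} 83:834--841, 1988.
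\bibitem{Renyi} A.~R\'enyi. On the theory of order statistics. \emph{Acta Mathematica Academiae Scientiarum Hungaricae} 4:191--231, 1953.
\bibitem{Shapley} L.~S. Shapley. Cores of convex games. \emph{International Journal of Game Theory} 1:11--26, 1971.
\bibitem{Dapper} B.~H. Sigelman et al. Dapper, a large-scale distributed systems tracing infrastructure. Technical report, Google, 2010.
\bibitem{VV} L.~G. Valiant and V.~V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theoretical Computer Science} 47:85--93, 1986.
\end{thebibliography}

\appendix
\section*{Proofs}
We write $\E[Q;\mathcal A]$ for $\E[Q\ind_{\mathcal A}]$ and set $H_0=G_0=0$.

\begin{lemma}\label{lem:unique}
Under any scheme, every quantity $q$ has exactly one unbiased estimator $Q$. Moreover:
\begin{enumerate}
\item[(a)] $Q(y)$ is a linear combination of the values $q(T)$, $\emptyset\ne T\subseteq y$, with coefficients independent of $q$.
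\item[(b)] If $q(T)=\sum_{s\in T}a_s$, then $Q(y)=\sum_{s\in y}a_s/r(s)$.
\item[(c)] If the scheme is positive and $q$ is monotonic on the subsets of $y$, then $Q(y)\ge0$.
\end{enumerate}
If the second condition in \eqref{eq:scheme} fails, some monotonic quantity has no unbiased estimator.
\end{lemma}
\begin{proof}
Condition \eqref{eq:unbiased} is equivalent to the recursion
\[
\Pr\nolimits_X(Y=X)\,Q(X)=q(X)-\sum_{T\subsetneq X}\Pr\nolimits_X(Y=T)\,Q(T).
\]
Induction on $|X|$ gives existence, uniqueness and (a). The estimator in (b) is unbiased by \eqref{eq:scheme}, so it is the unique one. For (c), the quantity $T\mapsto q(T\cap y)$ is monotonic, and by (a) it has the same estimate at $y$ as $q$.

Finally, let $X$ be minimal with $\Pr_X(Y=X)=0$, and let $q(T)=\ind[X\subseteq T]$. The recursion forces $Q(T)=0$ for all $T\subsetneq X$. At $X$ it then reads $0=1$.
\end{proof}

The next lemma is a variant of the necessary condition for nonnegative estimation in \cite{CK11,CK13}.

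\begin{lemma}\label{lem:trunc}
For every positive procedure, every monotonic $q$ and every $t\ge0$,
\[
\E_X[Q;\,q(Y)>t]\ge q(X)-t .
\]
In particular, $\E_X[Q;\,Y\cap B\ne\emptyset]\ge q(X)-q(X\setminus B)$ for all $B\subseteq X$.
\end{lemma}
\begin{proof}
The quantity $\min(q,t)$ is monotonic, so its estimate $Q'$ is nonnegative. If $q(Y)\le t$, it agrees with $q$ on all subsets of $Y$, and then $Q'=Q$ by \eqref{eq:procedure}. Hence $\E_X[Q;\,q(Y)\le t]\le\E_XQ'\le t$, which proves the first claim. For the second, take $t=q(X\setminus B)$. Then $q(Y)>t$ implies $Y\cap B\ne\emptyset$, and $Q\ge0$.
\end{proof}

\begin{lemma}\label{lem:tail}
Consider a positive scheme and a set $B\subseteq X$ of spans with rates at most $z$. Then \eqref{eq:hit} holds. Furthermore, if $a(T)=\sum_{s\in T\cap B}a_s$ with $a_s\ge0$, $a(X)\le\sigma$ and $0<\theta\le\sigma$, then
\[
\Pr\nolimits_X(a(Y)\ge\theta)\le z\bigl(1+\ln(\sigma/\theta)\bigr).
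\]
\end{lemma}
\begin{proof}
Let $F$ be continuous, concave and nondecreasing on $[0,\infty)$ with $F(0)=0$. Write $F'$ for its left derivative, and let $Q_F\ge0$ be the estimator of the monotonic quantity $F(a(T))$.

Fix $y\subseteq X$ with $a(y)>0$ and put $c=F'(a(y))\ge0$. By concavity, $F(x)-cx$ is nondecreasing on $[0,a(y)]$. Thus $T\mapsto F(a(T))-c\,a(T)$ is monotonic on the subsets of $y$. Lemma~\ref{lem:unique} gives
\[
Q_F(y)\ge c\sum_{s\in y\cap B}\frac{a_s}{r(s)}\ge\frac{a(y)F'(a(y))}{z}.
\]
Taking expectations, we obtain
\begin{equation}\label{eq:concave}
\E_X\bigl[a(Y)F'(a(Y));\,a(Y)>0\bigr]\le zF(a(X)).
\end{equation}

For \eqref{eq:hit}, take all $a_s=1$ and let $F$ interpolate the values $F(i)=H_i$ linearly. Then $iF'(i)=1$ for every integer $i\ge1$. For the second claim, take $F(x)=x/\theta$ for $x\le\theta$ and $F(x)=1+\ln(x/\theta)$ for $x\ge\theta$. Then $xF'(x)=1$ for $x\ge\theta$, and $F(a(X))\le F(\sigma)$. In both cases \eqref{eq:concave} gives the stated bound.
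\end{proof}

\begin{lemma}\label{lem:hardy}
Let $h_1,\dots,h_m\ge0$ and $\kappa,\gamma>0$, and assume \eqref{eq:alpha}. Let $Q\ge0$ be a random variable and $\mathcal A_1,\dots,\mathcal A_m$ be events with $\Pr(\mathcal A_j)\le\kappa u_j$ and $\E[Q;\mathcal A_j]\ge\gamma h_j$. Then
\[
\sum_{j=1}^mh_j^2\Bigl(\frac1{u_j}-\frac1{u_{j+1}}\Bigr)\le\frac{c_\alpha\kappa}{\gamma^2}\,\E Q^2 .
\]
\end{lemma}
\begin{proof}
We may assume $\E Q^2<\infty$. Let $Q^*$ be the nonincreasing function on $(0,1)$ that has the same distribution as $Q$, extended by zero to $(0,\infty)$. Put $I_j=(\kappa u_{j-1},\kappa u_j]$ and $b_j=\int_{I_j}Q^*$. Since $\E[Q;\mathcal A]\le\int_0^{\Pr(\mathcal A)}Q^*$ for every event $\mathcal A$, we have $\gamma h_j\le b_1+\dots+b_j$. Expanding the squares and telescoping gives
\begin{equation}\label{eq:form}
\gamma^2\sum_jh_j^2\Bigl(\frac1{u_j}-\frac1{u_{j+1}}\Bigr)\le\sum_{i,j}\frac{b_ib_j}{\max(u_i,u_j)} .
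\end{equation}

We bound the right side by the Schur test. Let $d_j=\sqrt{u_j}-\sqrt{u_{j-1}}$. For $j\ge2$,
\[
\frac{d_j}{u_j}=\sqrt{\frac{u_{j-1}}{u_j}}\Bigl(\frac1{\sqrt{u_{j-1}}}-\frac1{\sqrt{u_j}}\Bigr)
\le\sqrt\alpha\Bigl(\frac1{\sqrt{u_{j-1}}}-\frac1{\sqrt{u_j}}\Bigr),
\]
and therefore
\[
\sum_j\frac{d_j}{\max(u_i,u_j)}=\frac1{\sqrt{u_i}}+\sum_{j>i}\frac{d_j}{u_j}\le\frac{1+\sqrt\alpha}{\sqrt{u_i}} .
\]
Also $u_i-u_{i-1}=d_i(\sqrt{u_i}+\sqrt{u_{i-1}})\le(1+\sqrt\alpha)d_i\sqrt{u_i}$. Using $2b_ib_j\le b_i^2d_j/d_i+b_j^2d_i/d_j$, we find that the right side of \eqref{eq:form} is at most
\[
\sum_i\frac{b_i^2}{d_i}\cdot\frac{1+\sqrt\alpha}{\sqrt{u_i}}
\le c_\alpha\sum_i\frac{b_i^2}{u_i-u_{i-1}}
\le c_\alpha\kappa\sum_i\int_{I_i}(Q^*)^2
\le c_\alpha\kappa\,\E Q^2 .
\]
The middle step is the Cauchy--Schwarz inequality on $I_i$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every positive scheme, every monotonic $q$ and every trace $X$ with $n\ge1$ spans whose rates satisfy \eqref{eq:alpha},
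\[
\E_X\Qc^2\le c_\alpha H_n\,\E_XQ^2 .
\]
If $q$ has order $k$, then for every $\varepsilon\in(0,1)$ also
\[
\E_X\Qc^2\le c_\alpha\,\frac{1+\ln(k/\varepsilon)}{(1-\varepsilon)^2}\,\E_XQ^2 .
\]
For $k\ge3$, the choice $\varepsilon=1/\ln k$ gives \eqref{eq:order}.
\end{theorem}
\begin{proof}
Let $\mathcal A_j=\{Y\cap B_j\ne\emptyset\}$. By Lemmas~\ref{lem:trunc} and~\ref{lem:tail}, Lemma~\ref{lem:hardy} applies with $\kappa=H_n$ and $\gamma=1$. Together with \eqref{eq:ertl}, this proves the first bound.

Now let $q=\sum_iq_i$ have order $k$, with sets $K_i$. We construct events for Lemma~\ref{lem:hardy} with $\kappa=1+\ln(k/\varepsilon)$ and $\gamma=1-\varepsilon$. Fix $j$. If $h_j=0$, take $\mathcal A_j=\emptyset$. Otherwise put
\[
\eta_i=q_i(X)-q_i(X\setminus B_j)\ge0,\qquad a(T)=\sum_i\eta_i\,|T\cap B_j\cap K_i| .
\]
Then $a$ is a span count supported on $B_j$, and $a(X)\le k\sum_i\eta_i=kh_j$.

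If $Y\cap B_j\cap K_i$ is empty, then $q_i(Y)=q_i(Y\cap K_i)\le q_i(X\setminus B_j)$. In any case $q_i(Y)\le q_i(X\setminus B_j)+\eta_i$. Summing over $i$ gives
\[
q(Y)\le q(X\setminus B_j)+a(Y).
\]
Hence the event $\mathcal A_j=\{a(Y)\ge\varepsilon h_j\}$ contains the event $\{q(Y)>q(X\setminus B_j)+\varepsilon h_j\}$. Lemma~\ref{lem:trunc} gives $\E_X[Q;\mathcal A_j]\ge(1-\varepsilon)h_j$. Lemma~\ref{lem:tail} with $\sigma=kh_j$ and $\theta=\varepsilon h_j$ gives $\Pr_X(\mathcal A_j)\le\kappa u_j$.
\end{proof}

\begin{lemma}\label{lem:local}
Consider a local scheme under which the estimator of every filter is nonnegative. Then \eqref{eq:hit} holds, and \eqref{eq:main} holds for every monotonic quantity whose estimator is nonnegative.
\end{lemma}
\begin{proof}
Let $B\subseteq X$ have rates at most $z$, and let $A\subseteq B$. The estimator of the filter of $A$ equals $1/r(s)\ge1/z$ at $\{s\}$ for each $s\in A$, by unbiasedness on the trace $\{s\}$. Nonnegativity and unbiasedness on the trace $A$ therefore give
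\[
\Pr(|Z\cap A|=1)\le z\,\ind[A\ne\emptyset].
\]
We use random isolation as in \cite{VV}. Let $A$ contain each element of $B$ independently with probability $p\in(0,1)$, and put $N=|Z\cap B|$. Averaging over $A$ yields
\[
\E\bigl[Np(1-p)^{N-1}\bigr]\le z\bigl(1-(1-p)^{|B|}\bigr).
\]
Divide by $p$ and integrate over $(0,1)$. The left side becomes $\Pr(N\ge1)$ and the right side becomes $zH_{|B|}$. This is \eqref{eq:hit}.

If the estimator $Q$ of $q$ is nonnegative, locality gives
\[
\E_X[Q;\,Y\cap B_j=\emptyset]\le\E\,Q\bigl((X\setminus B_j)\cap Z\bigr)=q(X\setminus B_j).
\]
Thus Lemma~\ref{lem:hardy} applies to $\mathcal A_j=\{Y\cap B_j\ne\emptyset\}$ with $\kappa=H_n$ and $\gamma=1$.
\end{proof}

\begin{lemma}\label{lem:shock}
Let numbers $\lambda_K\ge0$, $\emptyset\neq K\subseteq U$, satisfy $\sum_{K\ni s}\lambda_K=1/r(s)-1$ for all $s$. Let $\tau$ and all $\xi_K$ be independent standard exponential variables. Obtain $Y$ from $X$ by removing every set $K$ with $\xi_K\le\lambda_K\tau$. This is a local positive scheme, and its estimator is
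\begin{equation}\label{eq:shock}
Q(Y)=q(Y)+\sum_K\lambda_K\bigl(q(Y)-q(Y\setminus K)\bigr).
\end{equation}
Harmonic and consistent sampling are special cases.
\end{lemma}
\begin{proof}
For nonempty $S$ put $\Lambda(S)=\sum_{K:K\cap S\ne\emptyset}\lambda_K$. If $S\subseteq X$, then
\[
\Pr\nolimits_X(S\subseteq Y)=\E e^{-\tau\Lambda(S)}=\frac1{1+\Lambda(S)},
\]
which implies \eqref{eq:scheme}. For $q(T)=\ind[S\subseteq T]$, formula \eqref{eq:shock} equals $(1+\Lambda(S))\ind[S\subseteq Y]$ and is therefore unbiased. These quantities span the space of all quantities, so \eqref{eq:shock} is always unbiased. It is nonnegative for monotonic $q$, and the scheme is local by construction.

Harmonic sampling is obtained with $\lambda_{\{s\}}=\lambda_s$, all other $\lambda_K=0$, and $\tau=-\ln(1-R)$. For consistent sampling, form $u_j$ and $B_j$ for the trace $U$. Give $B_j$ the weight $1/u_j-1/u_{j+1}$ for $j<m$, give $B_m$ the weight $1/u_m-1$, and give all other sets weight zero. Then $\Pr_X(S\subseteq Y)=\min_{s\in S}r(s)$. These are the inclusion probabilities of consistent sampling, and they determine the distribution of $Y$ by inclusion--exclusion.
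\end{proof}

\begin{theorem}\label{thm:sharp}
Let $Q$ denote the estimate under harmonic sampling.
\begin{enumerate}
\item[(a)] For a trace of $n$ spans with common rate $r$ and $q(T)=H_{|T|}$,
\[
\E_X\Qc^2\ge\frac{H_n}{1+rH_n}\,\E_XQ^2 .
\]
\item[(b)] Fix $\alpha\in(0,1)$ and $c<c_\alpha$. For all sufficiently large $n$, there are a trace $X=U$ of at most $n$ spans whose rates are powers of $\alpha$, and a monotonic $q$ with $q(X)>0$, such that $\E_X\Qc^2\ge c\ln n\cdot\E_XQ^2$.
\end{enumerate}
Together with Theorem~\ref{thm:upper}, this proves \eqref{eq:summary}, by letting $r\to0$ for the first line and $\alpha\to1$ for the third.
\end{theorem}
\begin{proof}
(a) For nonempty $Y$, formula \eqref{eq:loo} gives $Q=H_{|Y|}+1/r-1$. Hence $0\le Q\le H_n+1/r$ and $\E_XQ^2\le(H_n+1/r)H_n$. By \eqref{eq:ertl}, $\E_X\Qc^2=H_n^2/r$.

(b) We use one group of spans for each rate. The estimates for the groups will be strongly correlated under consistent sampling, but supported on almost disjoint events under harmonic sampling, apart from a negligible term.

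Fix an integer $J\ge1$. Limits refer to $n\to\infty$ with $J$ and $\alpha$ fixed. Put
\[
g=\lfloor n/J\rfloor,\qquad L=\ln g,\qquad\ell=\lfloor g^{1-\alpha}\rfloor .
\]
Then $L\sim\ln n$, $H_\ell\sim(1-\alpha)L$, and $\ell<g$ for large $n$. Let $X$ consist of disjoint groups $C_1,\dots,C_J$ of $g$ spans each, where the spans of $C_j$ have rate $r_j=\alpha^{g+j}$. Define
\[
q(T)=\sum_{j=1}^J\sqrt{r_j}\,H_{\min(|T\cap C_j|,\,\ell)} .
\]

Under consistent sampling, \eqref{eq:shock} gives $\Qc=H_\ell\sum_jr_j^{-1/2}\ind[R<r_j]$. Therefore
\begin{equation}\label{eq:conlower}
\E_X\Qc^2=H_\ell^2\sum_{i,j=1}^J\alpha^{|i-j|/2}.
\end{equation}

Under harmonic sampling, a span $s\in C_j$ is kept if $\xi_{\{s\}}>\lambda_j\tau$, where $\lambda_j=1/r_j-1$. Let $M_j$ and $M_j'$ be the largest and the $(\ell+1)$-th largest of the variables $\xi_{\{s\}}$, $s\in C_j$. Then $1\le|Y\cap C_j|\le\ell$ holds exactly if $\tau$ lies in
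\[
W_j=[M_j'/\lambda_j,\;M_j/\lambda_j).
\]
The leave-one-out differences of $q$ over $Y\cap C_j$ sum to $\sqrt{r_j}$ in this case and to zero otherwise. So \eqref{eq:loo} becomes
\[
Q=q(Y)+D,\qquad D=\sum_j\sqrt{r_j}\,\lambda_j\ind[\tau\in W_j].
\]
Here $0\le q(Y)\le J\alpha^{g/2}H_\ell\to0$. The variable $\tau$ is independent of the intervals and has density at most $1$, and $\lambda_j\le1/r_j$. Writing $|\cdot|$ for length, we get
\begin{equation}\label{eq:overlap}
\E D^2\le\sum_{i,j}\frac{\E|W_i\cap W_j|}{\alpha^g\,\alpha^{(i+j)/2}} .
\end{equation}

The $i$-th largest of $g$ independent standard exponentials is distributed as $\sum_{t=i}^g\zeta_t/t$, with independent standard exponentials $\zeta_t$ \cite{Renyi}. Thus $M_j$ and $M_j'$ have means $H_g$ and $H_g-H_\ell$ and variances below $\pi^2/6$. It follows that $M_j/L\to1$ and $M_j'/L\to\alpha$ in mean. Since $\lambda_jr_j\to1$, the endpoints of the rescaled interval $W_j/(\alpha^gL)$ converge in mean to $\alpha^{j+1}$ and $\alpha^j$.

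The length of the intersection of two intervals is a Lipschitz function of their endpoints, and the limiting intervals have disjoint interiors. Hence $\E|W_i\cap W_j|/(\alpha^gL)$ tends to $(1-\alpha)\alpha^j$ if $i=j$ and to $0$ otherwise. By \eqref{eq:overlap} and the triangle inequality for the mean square norm,
\[
\E_XQ^2\le\bigl(J(1-\alpha)+o(1)\bigr)L .
\]
Comparison with \eqref{eq:conlower} gives
\[
\liminf_{n\to\infty}\frac{\E_X\Qc^2}{\ln n\cdot\E_XQ^2}\ge\frac{1-\alpha}{J}\sum_{i,j=1}^J\alpha^{|i-j|/2}.
\]
Finally,
\begin{equation}\label{eq:toeplitz}
\lim_{J\to\infty}\frac{1-\alpha}{J}\sum_{i,j=1}^J\alpha^{|i-j|/2}=(1-\alpha)\frac{1+\sqrt\alpha}{1-\sqrt\alpha}=c_\alpha ,
\end{equation}
so a sufficiently large $J$ proves the claim.
\end{proof}

\begin{theorem}\label{thm:minimax}
Let $U$ consist of $n$ spans with a common rate $r\le1/n$. For every scheme there are a monotonic $q$ with $q(U)>0$ and a local positive scheme such that their respective estimates $Q$ and $Q'$ satisfy
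\[
\E_UQ^2\ge(1-o(1))\ln n\cdot\E_U(Q')^2 .
\]
The term $o(1)$ depends only on $n$.
\end{theorem}
\begin{proof}
Let $n$ be large, $b=\lceil\ln^2n\rceil$ and $N=\lfloor n/b\rfloor$. Choose $N$ disjoint blocks of $b$ spans uniformly at random. A fixed set $y$ contains a given block with probability at most $(|y|/n)^b$. Since $\min(1,x)\le x^{1/b}$ for $x\ge0$, it contains some block with probability at most
\[
\min\bigl(1,N(|y|/n)^b\bigr)\le N^{1/b}|y|/n .
\]
Under the given scheme $\E_U|Y|=rn$. We can therefore fix the blocks so that $Y$ contains a block with probability at most $N^{1/b}r$.

Let $q(T)=H_{\nu(T)}$, where $\nu(T)$ is the number of blocks contained in $T$. By Lemma~\ref{lem:unique}(a), $Q=0$ whenever $\nu(Y)=0$. The Cauchy--Schwarz inequality gives
\[
\E_UQ^2\ge\frac{H_N^2}{N^{1/b}r}.
\]

For the competitor, use Lemma~\ref{lem:shock} with $\lambda_K=1/r-1$ for each block and for each singleton outside the blocks, and $\lambda_K=0$ otherwise. By \eqref{eq:shock},
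\[
Q'=q(Y)+(1/r-1)\ind[\nu(Y)>0]\le H_N+1/r,
\]
so $\E_U(Q')^2\le(H_N+1/r)H_N$. The ratio of the second moments is at least $H_N/(N^{1/b}(1+rH_N))$. This proves the claim, because $H_N\sim\ln n$, $N^{1/b}\le e^{1/\ln n}$ and $rH_N\le H_n/n$.
\end{proof}

\begin{lemma}\label{lem:count}
For every positive scheme and every span count, $\E_X\Qc^2\le2\E_XQ^2$. The constant $2$ cannot be reduced.
\end{lemma}
\begin{proof}
Let $s,t\in X$ be distinct. We have
\[
\ind[s,t\in T]=\ind[s\in T]+\ind[t\in T]-\ind[T\cap\{s,t\}\ne\emptyset].
\]
By positivity and Lemma~\ref{lem:unique}, the estimate of this quantity is at most $1/r(s)+1/r(t)$, and it vanishes unless $s,t\in Y$. Its mean is $1$. Hence
\[
\frac{\Pr_X(s,t\in Y)}{r(s)r(t)}\ge\frac1{r(s)+r(t)}\ge\frac1{2\max(r(s),r(t))},
\]
and this also holds for $s=t$. Under consistent sampling the left side equals $1/\max(r(s),r(t))$. Multiplying by $a_sa_t$, summing, and using Lemma~\ref{lem:unique}(b) proves the inequality.

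For $q(T)=|T|$ and a common rate $r$, harmonic sampling has $\E_XQ^2=n/r+n(n-1)/(r(2-r))$, whereas $\E_X\Qc^2=n^2/r$. The ratio tends to $2-r$ as $n\to\infty$.
\end{proof}

\begin{theorem}\label{thm:super}
For every positive procedure, every monotonic supermodular $q$ and every trace $X$, we have $\E_X\Qc^2\le4\E_XQ^2$. For positive procedures the constant $4$ cannot be reduced, even for span counts.
\end{theorem}
\begin{proof}
We may assume $q(X)>0$. List the spans of $X$ as $s_1,\dots,s_n$ in order of nonincreasing rate, and put $T_i=\{s_1,\dots,s_i\}$. Following \cite{Shapley}, define $a_{s_i}=q(T_i)-q(T_{i-1})\ge0$ and $a(T)=\sum_{s\in T}a_s$. For $T\subseteq X$, supermodularity gives
\[
q(T)=\sum_{i:s_i\in T}\bigl(q(T\cap T_i)-q(T\cap T_{i-1})\bigr)\le a(T).
\]
Each $X\setminus B_j$ is one of the sets $T_i$, so $h_j=a(B_j)$. By \eqref{eq:ertl},
\[
V:=\E_X\Qc^2=\sum_{s,t\in X}\frac{a_sa_t}{\max(r(s),r(t))}.
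\]
Define a nondecreasing function $\rho$ on $(0,q(X)]$ by $\rho(x)=1/r(s_i)$ for $q(T_{i-1})<x\le q(T_i)$. Then
\[
V=\int_0^{q(X)}\!\!\int_0^{q(X)}\rho(\min(x,x'))\,dx\,dx'=2\int_0^{q(X)}\rho(x)\,(q(X)-x)\,dx .
\]

Now let $Y$ be the sample of the given procedure, and put $\Phi=\sum_{s\in Y}a_s/r(s)$. Since $\Pr_X(s,t\in Y)\le\min(r(s),r(t))$, we have $\E_X\Phi^2\le V$. Moreover, $\Phi$ is the integral of $\rho$ over a set of measure $a(Y)\ge q(Y)$. As $\rho$ is positive and nondecreasing, $\Phi\ge\int_0^{q(Y)}\rho$. Lemma~\ref{lem:trunc} yields
\[
\E_X[Q\Phi]\ge\int_0^{q(X)}\rho(x)\,\E_X[Q;\,q(Y)>x]\,dx\ge\frac V2 .
\]
By the Cauchy--Schwarz inequality, $V^2/4\le V\,\E_XQ^2$, as claimed.

For sharpness we use a discrete version of the tight example for L$^*$ in \cite{Cohen14}. Let $U=\{s_1,\dots,s_n\}$ with $r(s_j)=\alpha^j$ and $\alpha\in(0,1)$, and sample consistently. On traces other than $U$, use $\Qc$. On $U$, the sample equals $T_j$, $j\ge1$, with a probability $p_j\ge(1-\alpha)\alpha^j$. In that case use the estimate $(q(T_j)-q(T_{j-1}))/p_j$. This defines a positive procedure. For $q(T)=\sum_{s\in T}\sqrt{r(s)}$ we get $\E_UQ^2\le n/(1-\alpha)$ and $\E_U\Qc^2=\sum_{i,j}\alpha^{|i-j|/2}$. By \eqref{eq:toeplitz}, the ratio approaches $4$ when first $n\to\infty$ and then $\alpha\to1$.
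\end{proof}

\begin{theorem}\label{thm:side}
Inequality \eqref{eq:side} holds for every positive procedure, every monotonic $q$ and every trace $X$ with $n\ge1$ spans. If $X=U$ has a common rate $r\le1/n$, it holds with equality for some positive procedure and some monotonic $q$ with $q(X)>0$. In the same setting, for $n\ge2$, there are also a positive procedure and a monotonic quantity with $\E_X\Qc^2=(n/2)\,\E_XQ^2>0$.
\end{theorem}
\begin{proof}
Let $V=\max_{T\subseteq X}\E_TQ^2$, which we may assume to be finite. We first show that, for every nonempty $B\subseteq X$ with rates at most $z$,
\begin{equation}\label{eq:increment}
q(X)-q(X\setminus B)\le G_{|B|}\sqrt{Vz}.
\end{equation}
For $0\le j\le|B|$, let $f(j)$ be the maximum of $q((X\setminus B)\cup S)$ over the $j$-element sets $S\subseteq B$. The function $f$ is nondecreasing. Put
\[
\sigma_j=\sum_{l=1}^j\sqrt l\,\bigl(f(l)-f(l-1)\bigr).
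\]
Run the procedure on a trace $T=(X\setminus B)\cup S$ that attains $f(j)$, and let $N=|Y\cap B|\le j$. For $1\le i\le j$, the inequality $q(Y)>f(i-1)$ implies $N\ge i$. By Lemma~\ref{lem:trunc},
\begin{align*}
\E_T\bigl[Q\sqrt N\bigr]&=\sum_{i=1}^j\bigl(\sqrt i-\sqrt{i-1}\bigr)\,\E_T[Q;\,N\ge i]\\
&\ge\sum_{i=1}^j\bigl(\sqrt i-\sqrt{i-1}\bigr)\bigl(f(j)-f(i-1)\bigr)=\sigma_j .
\end{align*}
Since $\E_TN\le zj$, the Cauchy--Schwarz inequality gives $\sigma_j\le\sqrt{Vzj}$. With $b=|B|$, summation by parts shows that
\[
f(b)-f(0)=\sum_{j=1}^b\frac{\sigma_j-\sigma_{j-1}}{\sqrt j}
=\frac{\sigma_b}{\sqrt b}+\sum_{j=1}^{b-1}\sigma_j\Bigl(\frac1{\sqrt j}-\frac1{\sqrt{j+1}}\Bigr).
\]
This expression is increasing in each $\sigma_j$. Replacing $\sigma_j$ by $\sqrt{Vzj}$ turns it into $G_b\sqrt{Vz}$, which proves \eqref{eq:increment}.

Applying \eqref{eq:increment} to the sets $B_j$ in \eqref{eq:ertl} gives
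\[
\E_X\Qc^2\le G_n^2V\Bigl(1+\sum_{j=1}^{m-1}\Bigl(1-\frac{u_j}{u_{j+1}}\Bigr)\Bigr)\le G_n^2V\Bigl(1+\ln\frac{u_m}{u_1}\Bigr).
\]
Passing from $X$ to a nonempty subset does not increase $n$, $V$ or $u_m/u_1$. This proves \eqref{eq:side}.

For the examples, let all rates equal $r\le1/n$. For a trace with $t\ge1$ spans, choose numbers $p_1,\dots,p_t>0$ with $\sum_jjp_j=rt$. Their sum is at most $1$. With probability $p_j$, sample a uniformly random $j$-element subset $Y$ of the trace and use
\[
Q=\frac1{jp_j}\sum_{s\in Y}\bigl(q(Y)-q(Y\setminus\{s\})\bigr).
\]
With the remaining probability, sample nothing. By symmetry, every span has rate $r$. If $\bar q_j$ is the average of $q$ over the $j$-element subsets of the trace, the mean of $Q$ is $\sum_j(\bar q_j-\bar q_{j-1})=\bar q_t$. Hence this is a positive procedure.

Let $\delta_j=1-\sqrt{1-1/j}$, so that $\sum_{j\le t}\sqrt j\,\delta_j=\sqrt t$. Then $p_j=r\sqrt t\,\delta_j/\sqrt j$ is an admissible choice. For $q(T)=G_{|T|}$, the second moment on every nonempty trace is $\sum_j\delta_j^2/p_j=1/r$. Since $\E_X\Qc^2=G_n^2/r$, equality holds in \eqref{eq:side}.

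For the last claim, use any admissible choice with $p_1=rn/2$ on the trace $X$, and let $q(T)=\ind[T\ne\emptyset]$. Then $\E_XQ^2=1/p_1=2/(rn)$, whereas $\E_X\Qc^2=1/r$.
\end{proof}

\end{document}
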